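# Sharp Dependence of the Width on the Condition Number in Gradient Descent for Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the width of a deep linear network must grow with the condition number $\kappa$ for gradient descent (GD) to converge as fast as it does on the underlying convex problem. For general smooth strongly convex losses, the known sufficient width is proportional to $\kappa^2$. We reduce this factor to $\sqrt{\ln(e\kappa)}$ at every depth, for Gaussian, orthogonal and balanced initializations. The resulting rate is arbitrarily close to the exact worst-case rate of convex GD. We also prove that the factor is optimal: at a constant fraction of this width, there is a strongly convex loss that a two-layer network increases by a power of $\kappa$. Finally, a factor $\ln(e\kappa)$ suffices to keep the network's trajectory close to the convex trajectory for all time.

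## 1 Introduction

A deep linear network represents the same functions as a linear model, but its training objective is non-convex. It therefore isolates the effect of overparameterization on optimization. A basic question is how wide the network must be for GD to behave as it does on the linear model.

For the square loss, Du & Hu (2019) proved linear convergence from Gaussian initialization at a width proportional to $N\kappa^3$, where $N$ is the depth. Hu et al. (2020), with orthogonal initialization, and Zou et al. (2020), with residual connections, obtained depth-independent widths proportional to $\kappa^2$.

The closest work is *Sharp convergence analysis of gradient descent for overparameterized deep linear neural networks*, cited below as [SCA]. It treats general strongly convex losses and unequal widths. Its Theorem 3.1 gives the rate $1-(1-\varepsilon)/\kappa$, and its Theorem 3.2 compares the network's trajectory with that of convex GD. Both require a width proportional to $\kappa^2$.

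For two layers, Xu et al. (2025) and Zhang & Peyré (2026) proved linear convergence for general losses at small widths, using conservation laws. Their learning rates are restricted in terms of the initial loss and the conditioning. Here we keep the learning rate of the convex problem and allow any depth.

We first replace $\kappa^2$ by $\sqrt{\ln(e\kappa)}$ in the convergence theorem of [SCA] and sharpen its rate (Theorem 3.1). We then improve the trajectory comparison (Theorem 3.2). Lastly, we show that $\sqrt{\ln\kappa}$ cannot be replaced by any function of smaller order (Theorem 3.3). In particular, the convergence theorem has no $\kappa$-free version for this class of losses.

## 2 Preliminaries

### 2.1 Problem setup

We write $|A|$ for the Frobenius norm and $\|A\|$ for the operator norm. Let $X\neq0$ be the input data matrix, $r$ its rank, and $P_X$ the orthogonal projection onto its column space. Put $\|A\|_X=|AP_X|$.

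The loss $L:\mathbb R^{n_N\times n_0}\to\mathbb R$ satisfies $L(W)=L(WP_X)$. With respect to $\|\cdot\|_X$, it is $\alpha$-strongly convex and $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz. As in [SCA, Section 2 and Example 2.2], this covers empirical risks $\frac1m\sum_i l(Wx_i,y_i)$ with smooth strongly convex $l$, with or without a smooth strongly convex regularizer $g(WP_X)$.

Let $W_*$ be a minimizer and $\kappa=\beta/\alpha$. Convex GD is

$$W(t+1)=W(t)-\eta_*\nabla L(W(t)).\tag{1}$$

Set

$$h=\eta_*\beta,\qquad q=\max\{(1-h/\kappa)^2,(1-h)^2\},\qquad \Lambda=\sqrt{\ln(e\kappa)}.$$

For $0<h\le2$, the update map in (1) is nonexpansive. Its exact rate is known.

**Lemma 2.1** (Taylor et al., 2018, Theorem 2.1). *For $0<h\le 2$, one step of (1) multiplies $L(W)-L(W_*)$ by at most $q$. This factor is attained.*

### 2.2 Deep linear network setup

Let $N\ge2$, $W_j\in\mathbb R^{n_j\times n_{j-1}}$, and $W_{j:i}=W_j\cdots W_i$. Empty products are identities. Put $d=n_N$ and $n=\min_{0<j<N}n_j$. As in [SCA], assume $n\ge\max\{n_0,n_N\}$ and $n_j\le C_0n$ for all $j$.

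With $a_N=(n_1\cdots n_N)^{-1/2}$, we run GD on all factors of $L(a_NW_{N:1})$ at the learning rate $\eta=d\eta_*/N$. Write

$$\mathcal E_{DLN}(t)=L(a_NW_{N:1}(t))-L(W_*).$$

Iteration (1) always starts at $W(0)=a_NW_{N:1}(0)$.

### 2.3 Initialization schemes

We use the three schemes of [SCA].

**Gaussian initialization:** All entries are independent $N(0,1)$ variables.

**One peak orthogonal initialization:** For some $1\le p<N$, we have $n_0\le\dots\le n_p\ge\dots\ge n_N$. The matrices are independent and uniform subject to $W_j^TW_j=n_jI$ for $j\le p$ and $W_jW_j^T=n_{j-1}I$ for $j>p$.

**Special balanced initialization:** All hidden widths equal $n$. We use only that $W_j^TW_j=nI$ for $j<N$, and that $W_N$ is independent of the other layers and uniform subject to $W_NW_N^T=nI$.

## 3 Main theorems

For Gaussian initialization, set $\nu=N_*=N$. For the other two schemes, set $\nu=1$ and let $N_*$ be twice the number of distinct hidden widths. Given $\delta\in(0,\frac12)$, define

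$$D=d\,(r+\|W_*\|_X^2)+\ln(N_*/\delta).$$

### 3.1 Linear convergence of deep linear neural networks

**Theorem 3.1.** *Let $\varepsilon\in(0,\frac12)$ and $0<h\le2-\varepsilon$. There is $C=C(\varepsilon,C_0)$ such that, for each of the three initializations, if*

$$n\ge C\,\nu D\sqrt{\ln(e\kappa)},\tag{2}$$

*then with probability at least $1-\delta$,*

$$\mathcal E_{DLN}(t+1)\le\big(1-(1-\varepsilon)(1-q)\big)\,\mathcal E_{DLN}(t)\qquad\text{for all }t\ge0.\tag{3}$$

*Remark 1.* Theorem 3.1 of [SCA] takes $h=1$ and requires

$$n\gtrsim\nu\big[\kappa^2d\,(r/\delta+\|W_*\|_X^2)+\ln N_*\big].$$

Condition (2) replaces $\kappa^2$ by $\Lambda$, although $\Lambda$ also multiplies the additive logarithm. At $h=1$, the factor in (3) is $1-(1-\varepsilon)(2/\kappa-1/\kappa^2)$, compared with $1-(1-\varepsilon)/\kappa$ there.

### 3.2 Results on trajectories

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose $n\ge C\nu D\ln(e\kappa)$. Then with probability at least $1-\delta$,*

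$$\sup_{t\ge0}\|a_NW_{N:1}(t)-W(t)\|_X^2\le C\,\frac{\nu D\ln(e\kappa)}{n}\,\|W(0)-W_*\|_X^2 .$$

*Remark 2.* A relative squared error $\tau$ thus needs a width proportional to $\ln(e\kappa)/\tau$. The uniform bound in [SCA, Theorem 3.2] is $\tau/(1-q)\ge\tau\kappa/4$, at a width proportional to $C(\tau)\kappa^2$.

### 3.3 Sharpness of the width

**Theorem 3.3.** *Let $N=2$ and $h\in(0,2)$. There are $c,\kappa_0>0$, depending only on $h$, with the following property. For each $\kappa\ge\kappa_0$, there are dimensions $n_0,n_2$ and losses $L_n$, with $X=I$ and condition number exactly $\kappa$, such that:*

1. *For each fixed $\delta$ and all large $n$, we have $n\ge c\,\nu D\sqrt{\ln(e\kappa)}$.*
2. *Under each of the three initializations, with probability tending to one as $n\to\infty$, the width-$n$ network trained on $L_n$ satisfies*

$$\sup_t\mathcal E_{DLN}(t)\ge\kappa^c\,\mathcal E_{DLN}(0)>0,$$

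$$\sup_t|a_2W_{2:1}(t)-W(t)|\ge c(\ln\kappa)^{1/4}|W(0)-W_*|.$$

*Remark 3.* The dependence on $\kappa$ in (2) is therefore optimal at every fixed $h$, including $h=1$. The examples are regularized losses, with large $\|W_*\|_X$ and dimensions that grow with $\kappa$. We claim no lower bound for unregularized empirical risks, or for each separate depth $N\ge3$. For trajectory comparison, a gap between $\sqrt{\ln\kappa}$ and $\ln\kappa$ remains.

## 4 Insights for the main theorems

**Why is $\kappa^2$ unnecessary?** The argument of Du & Hu (2019) and [SCA] bounds the movement of the weights by a sum of gradient norms. A geometric series bounds that sum by $O(\kappa R)$, where $R$ is the rescaled initial distance to the minimizer. For quadratics, the path length of GD is only $O(\Lambda R)$ (Gupta et al., 2021). Lemma A.1 gives this bound for the perturbed dynamics and general losses. It also shows that the *signed* sums of gradients are $O(R)$.

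**Why does the square root appear?** Using the path length alone leads to the condition $\Lambda R\ll1$, and hence to a width proportional to $\ln\kappa$. However, forward and backward signals are nearly orthogonal at initialization, and each gradient step converts one type into the other. One conversion is controlled by a signed sum, and two by a signed sum times a path length. The effective movement is then $\sqrt{R\cdot\Lambda R}$.

**Why must the width grow with $\kappa$?** The product matrix follows GD in a position-dependent metric. Some motions on a sphere centred at $W_*$ point strictly inward in this metric, so the iterates can spiral outward while a convex loss decreases. Far enough out, the learning rate becomes unstable. Barakat et al. (2026) exploit a related obstruction for non-Hessian metrics, using losses that change over time. To obtain one fixed convex loss, we let the spiral move through new orthogonal directions, in the spirit of Baillon (1978).

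## 5 Overview of the proofs of the main theorems

Appendix A treats convex GD with a slowly varying preconditioner. Appendix B defines a deterministic convergence region, and Appendix C shows that the random initializations lie in it. This plan follows Du & Hu (2019) and [SCA]. The new ingredient is a norm on trajectories that separates forward and backward signals. Appendix D constructs the outward spiral and a convex loss whose network iterates follow it.

## References

[SCA] Anonymous. Sharp convergence analysis of gradient descent for overparameterized deep linear neural networks. Manuscript.

J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.*, 1978.

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373, 2026.

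H. Brézis. *Opérateurs maximaux monotones*. North-Holland, 1973.

P. Combettes, B. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.*, 2013.

S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.

C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

W. Hu, L. Xiao, J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. *ICLR*, 2020.

A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *J. Optim. Theory Appl.*, 2018.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Xu, H. Min, S. Tarmoun, E. Mallada, R. Vidal. A local Polyak-Łojasiewicz and descent lemma of gradient descent for overparametrized linear models. *TMLR*, 2025.

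S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

D. Zou, P. Long, Q. Gu. On the global convergence of training deep linear ResNets. *ICLR*, 2020.

## A Inequalities in convex optimization

In Appendices A–C, constants depend only on $\varepsilon$ and $C_0$. For a finite sequence of operators, put

$$\|Y\|_\infty=\max_t\|Y_t\|,\qquad \|Y\|_{BV}=\|Y\|_\infty+\sum_t\|Y_{t+1}-Y_t\|.$$

Both norms are submultiplicative. The next proof combines a classical time-weighted energy estimate (Brézis, 1973) with a variable-metric distance estimate (compare Combettes & Vũ, 2013).

**Lemma A.1.** *Let $0<h\le2-\varepsilon$. Let $f$ be $h$-smooth and $h/\kappa$-strongly convex, with minimum $f(Z_*)=0$. Put $f_t=f(Z_t)$, $G_t=\nabla f(Z_t)$ and $R=|Z_0-Z_*|>0$. Suppose that for $t<T$,*

$$Z_{t+1}=Z_t-Q_tG_t+E_t,\qquad |E_t|\le\xi|G_t|\big(\Lambda^{-1}+|G_t|/R\big),$$

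*where $Q_0,\dots,Q_T$ are self-adjoint and $\|Q-I\|_{BV}\le\xi$. If $\xi\le\xi_0(\varepsilon)$, then $f_{t+1}\le(1-(1-\varepsilon)(1-q))f_t$ for $t<T$, and*

$$\sum_{t\le T}|G_t|\le CR\Lambda,\qquad \max_{t\le T}\Big|\sum_{s\le t}G_s\Big|\le CR.\tag{4}$$

*Proof.* **Step 1: contraction.** Assume inductively that $f_t\le f_0\le hR^2/2$. Then $|G_t|\le\sqrt{2hf_t}\le2R$. The point $Y=Z_t-G_t$ satisfies

$$|Z_{t+1}-Y|\le4\xi|G_t|,\qquad |\nabla f(Y)|\le3|G_t|,\qquad f_t-f(Y)\ge\tfrac\varepsilon2|G_t|^2.$$

Smoothness gives $f_{t+1}\le f(Y)+28\xi|G_t|^2$. If $56\xi\le\varepsilon^2$, then

$$f_t-f_{t+1}\ge(1-\varepsilon)(f_t-f(Y))\ge\tfrac\varepsilon4|G_t|^2.\tag{5}$$

Lemma 2.1 now gives the contraction.

**Step 2: length.** Put $U_t=Z_t-Z_*$ and

$$\ell=\sum_{t<T}|G_t|,\qquad \Xi^2=\max_{t\le T}|U_t|^2+\sum_{t<T}f_t .$$

Summing (5), first without weights and then with weights $t+1/h$, gives

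$$\sum_{t<T}|G_t|^2\le CR^2,\qquad \sum_{t<T}(t+1/h)|G_t|^2\le C\Xi^2.$$

Since $1-q\ge\varepsilon h/\kappa$, we have $|G_t|\le hRe^{-cht/\kappa}$. The times after $T_0=C(\kappa/h)\ln(e\kappa)$ therefore contribute at most $CR$ to $\ell$. For the earlier times, apply Cauchy–Schwarz with

$$\sum_{t\le T_0}(t+1/h)^{-1}\le h+\ln(1+hT_0)\le C\Lambda^2.$$

We obtain $\ell\le C\Lambda\Xi$, and consequently $\sum_{t<T}|E_t|\le C\xi\Xi$.

**Step 3: distance.** Let $\Phi_t=\langle U_t,Q_t^{-1}U_t\rangle$. Expanding the square and using $\langle G_t,U_t\rangle\ge f_t$ gives

$$\Phi_{t+1}\le\Phi_t-2f_t+2|G_t|^2+4\Xi|E_t|+4\Xi^2\|Q_{t+1}-Q_t\|.$$

Summation yields $\Xi^2\le CR^2+C\xi\Xi^2$, so $\Xi\le CR$ for small $\xi$. Together with $|G_T|\le2R$, this proves the first bound in (4). For the second, sum $G_s=Q_s^{-1}(U_s-U_{s+1}+E_s)$ by parts. ∎

## B Convergence region

Let the columns of $O$ be an orthonormal basis of the column space of $X$. Replacing $W_1$ by $W_1O$ and $L$ by $L(\,\cdot\,O^T)$ commutes with GD. We may thus assume $n_0=r$ and $P_X=I$.

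Put $V_j=W_j/\sqrt{n_j}$ and $w_j=n/n_j$ for $j<N$. Put $V_N=W_N/\sqrt n$ and $w_N=1$. With $\sigma=\sqrt{n/d}$, define

$$Z=V_{N:1},\qquad Z_*=W_*/\sigma,\qquad f(Z)=\eta_*\sigma^{-2}\big(L(\sigma Z)-L(W_*)\big).$$

Then $a_NW_{N:1}=\sigma Z$, and $f$ is as in Lemma A.1. We keep the notation $G_t,R$ from that lemma. The case $R=0$ is trivial.

Let $A_j=V_{j:1}$ and $B_j=V_{N:j+1}^T$ be the forward and backward products. GD becomes

$$\Delta_j(t):=V_j(t)-V_j(0)=-\frac{w_j}N\sum_{s<t}B_j(s)G_sA_{j-1}(s)^T.\tag{6}$$

For hidden layers $i\le j$, put $T_{ji}=V_{j:i+1}(0)$ and $T_{ij}=T_{ji}^T$. Telescoping gives, for $0<j<N$,

$$\begin{aligned}A_j(t)&=A_j(0)+\sum_{i\le j}T_{ji}\Delta_i(t)A_{i-1}(t),\\ B_j(t)&=B_j(0)+\sum_{i>j}T_{j,i-1}\Delta_i(t)^TB_i(t).\end{aligned}\tag{7}$$

**Definition B.1.** For $M\ge1$ and $\theta>0$, an initialization lies in $\mathcal R(\theta,M)$ if the following hold for all choices of hidden layers.

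- **(I1)** $\|A_j(0)^TA_j(0)-I\|\le\theta$ and $\|w_jB_j(0)^TB_j(0)-I\|\le\theta$.
- **(I2)** $\|T_{ji}\|\le M$.
- **(I3)** $\|B_{i_k}(0)^TT_{i_ki_{k-1}}\cdots T_{i_1i_0}A_{i_0}(0)\|\le\theta(2M)^k$ for every $k\ge0$.
- **(I4)** $MR\le\theta$.

**Lemma B.2.** *There is $c>0$ such that, on $\mathcal R(\theta,M)$:*

1. *If $\theta\le c\Lambda^{-1/2}$, then (3) holds.*
2. *If $\theta\le c\Lambda^{-1}$, then $\sup_t|Z_t-W(t)/\sigma|\le C\theta\Lambda R$.*

### B.1 A norm on trajectories

A *graded space* is a finite-dimensional normed space with a decomposition $H=H^+\oplus H^-$. Its dual carries the dual decomposition. An operator between graded spaces is *even* if it preserves the signs and *odd* if it exchanges them.

Set $\varrho=\Lambda^{-1/2}\le1$. For a sequence of operators $Y=(Y_t)_{0\le t\le T}$, define

$$[Y]_T=\inf\big\{\|Y^0\|_{BV}+\varrho^{-1}\|Y^1\|_\infty+\varrho^{-2}\|Y^2\|_\infty\big\}.$$

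The infimum is over decompositions $Y=Y^0+Y^1+Y^2$ with $Y^0,Y^2$ even and $Y^1$ odd. This norm dominates $\|Y\|_\infty$ and is unchanged by taking adjoints.

**Lemma B.3.** *We have $[YU]_T\le[Y]_T[U]_T$. Moreover, suppose that $G_0,\dots,G_T$ are odd, their partial sums have norm at most $S$, and $\sum_s\|G_s\|\le S\varrho^{-2}$. Then*

$$\Big[\Big(\sum_{s<t}Y_sG_sU_s\Big)_t\Big]_{T+1}\le\frac{2S}{\varrho}[Y]_T[U]_T .$$

*Proof.* By bilinearity, it suffices to treat components $Y^a,U^b$ of weighted norm one. For these, $\|Y^a\|_\infty\|U^b\|_\infty\le\varrho^{a+b}$.

Assign the product to component $0$ if $a+b=0$, to component $1$ if $a+b$ is odd, and to component $2$ otherwise. This proves the first assertion.

For the sum there are three cases.

- If $a+b=0$, the sum is odd. Summation by parts bounds its norm by
$$S\|Y^0\|_{BV}\|U^0\|_{BV}.\tag{8}$$
- If $a+b$ is odd, the sum is even. Its $BV$ norm is at most $2\varrho\cdot S\varrho^{-2}$.
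- If $a+b\in\{2,4\}$, the sum is odd. Its norm is at most $\varrho^2\cdot S\varrho^{-2}$.

Each case contributes at most $2S/\varrho$. ∎

### B.2 Separating forward and backward signals

A *forward word* of length $k\geq0$ at hidden layer $j$ is a matrix $T_{i_ki_{k-1}}\cdots T_{i_1i_0}A_{i_0}(0)$ with $i_k=j$. A *backward word* has $B_{i_0}(0)$ in place of $A_{i_0}(0)$.

Let $H_j^+\subset\mathbb R^{n_j}$ be the span of the ranges of the forward words. Give it the norm

$$|x|_+=\inf\Big\{\sum_a(2M)^{k_a}|c_a|:\ x=\sum_aF_ac_a\Big\},$$

where the sums are finite, $c_a\in\mathbb R^r$, and $F_a$ is a forward word of length $k_a$. Define $H_j^-$ in the same way from backward words. By (I1) and (I2), $|x|\le C|x|_\pm$, so these are norms.

Let $H_j=H_j^+\oplus H_j^-$ be the external direct sum, with the sum norm, and let $\pi_j(x,y)=x+y$. At the two ends, take the Euclidean spaces $H_0=H_0^+=\mathbb R^r$ and $H_N=H_N^-=\mathbb R^d$, with $\pi_0,\pi_N$ the identities. Every $G_t:H_0\to H_N$ is then odd.

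When $\theta\le\varrho$, the construction has three properties.

- Each $T_{ji}$ acts componentwise as an even map $\hat T_{ji}:H_i\to H_j$ of norm at most $2M$.
- The maps $\hat A_j(0)=(A_j(0),0)$ and $\hat B_j(0)=(0,B_j(0))$ are even, of norm at most $1$.
- The map $\Gamma_j=\pi_j^*\pi_j:H_j\to H_j^*$ has even part of norm at most $C$. By (I3), its odd part has norm at most $\theta$. Hence $[\Gamma_j]_T\le C$.

Put $\hat A_0=I$ and $\hat B_N=I$, and define recursively

$$\begin{aligned}
\hat\Delta_j(t)&=-\frac{w_j}N\sum_{s<t}\hat B_j(s)G_s\hat A_{j-1}(s)^*,\\
\hat A_j(t)&=\hat A_j(0)+\sum_{i\le j}\hat T_{ji}\hat\Delta_i(t)\Gamma_{i-1}\hat A_{i-1}(t),\\
\hat B_j(t)&=\hat B_j(0)+\sum_{i>j}\hat T_{j,i-1}\hat\Delta_i(t)^*\Gamma_i\hat B_i(t).
\end{aligned}\tag{9}$$

Comparison with (6) and (7) shows inductively that $\pi_j\hat A_j=A_j$, $\pi_j\hat B_j=B_j$, and $\pi_j\hat\Delta_j\pi_{j-1}^*=\Delta_j$.

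### B.3 Proof of Lemma B.2

Let $\xi=\theta/\varrho$. Let $x_T$ be the largest of the numbers $[\hat A_j-\hat A_j(0)]_T$ and $[\hat B_j-\hat B_j(0)]_T$. We prove by induction that

$$\mathcal A(T):\qquad x_T\le C_1\xi,\qquad \max_j[\hat\Delta_j]_T\le\frac{C_1\xi}{MN}.$$

The constant $C_1$ is fixed in Claim 2, and $c$ is then chosen so that $C_1\xi$ is small. Statement $\mathcal A(0)$ is trivial.

**Claim 1.** *$\mathcal A(T)$ implies the hypotheses of Lemma A.1 up to time $T$.*

All $A_j(t),B_j(t)$ with $t\le T$ have norm at most $C$. Let $M'$ be the largest norm of $V_{j:i+1}(t)$ over hidden layers $i\le j$ and times $t\le T$. Telescoping as in (7) gives $M'\le M+CC_1\xi M'$, so $M'\le2M$. Telescoping between consecutive times then gives

$$\|A_j(t+1)-A_j(t)\|+\|B_j(t+1)-B_j(t)\|\le CM|G_t|\qquad(t<T).\tag{10}$$

The product satisfies the exact identity

$$Z_{t+1}-Z_t=\sum_jB_j(t+1)^T\big(V_j(t+1)-V_j(t)\big)A_{j-1}(t).$$

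By (6) and (10), this becomes

$$Z_{t+1}=Z_t-P_t[G_t]+e_t,\qquad |e_t|\le CM|G_t|^2\le C\theta|G_t|^2/R,\tag{11}$$

where

$$P_t[G]=\frac1N\sum_jw_jB_j(t)^TB_j(t)\,G\,A_{j-1}(t)^TA_{j-1}(t).$$

Now $A_j^TA_j=\hat A_j^*\Gamma_j\hat A_j$. By (I1) and Lemma B.3, $[A_j^TA_j-I]_T\le\theta+Cx_T$. The same bound holds for $w_jB_j^TB_j-I$.

These Gram matrices act on spaces of a single sign, so they have no odd component. Multiplying their decompositions and averaging over $j$ gives

$$P_t=Q_t+Q_t',\qquad \|Q-I\|_{BV}+\Lambda\|Q'\|_\infty\le C(\theta+x_T).$$

Since $P_t$ is self-adjoint, we may symmetrize both terms. Taking $E_t=e_t-Q_t'G_t$ proves the claim.

**Claim 2.** *If $x_T\le1$ and (4) holds, then $\mathcal A(T+1)$ holds.*

Apply Lemma B.3 with $S=CR$. By (I4),

$$[\hat\Delta_j]_{T+1}\le\frac{CR}{N\varrho}\le\frac{C\xi}{MN}.$$

The last two lines of (9) give $x_{T+1}\le C\xi(1+x_{T+1})$, so $x_{T+1}\le2C\xi$ for small $\xi$. These constants do not depend on $C_1$, so we can choose $C_1$ larger than them.

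The two claims close the induction, and Lemma A.1 gives assertion 1.

For assertion 2, (4) and (10) show that the $BV$ norms of $A_j$ and $B_j$ are at most $C(1+MR\Lambda)\le C$. Summation by parts in (6), as in (8), gives $\|\Delta_j(t)\|\le CR/N$. By (7), every $A_j$ and $B_j$ stays within $CMR\le C\theta$ of its initial value.

Hence $\|P_t-I\|\le C\theta$, and (11) yields $|Z_{t+1}-(Z_t-G_t)|\le C\theta|G_t|$. The convex GD map is nonexpansive, so the distance between the trajectories is at most the sum of these errors. By (4), that sum is at most $C\theta\Lambda R$. ∎

## C Random initializations fall into the convergence region

**Lemma C.1.** *If $n\ge C\nu D$, then with probability at least $1-\delta$, each of the three initializations lies in $\mathcal R(\theta,M)$ with $M\le C\sqrt\nu$ and $\theta\le C\sqrt{\nu D/n}$.*

*Proof.* We use the following standard facts (Vershynin, 2018, Chapters 4 and 5). Let $\Pi$ be a uniform $k\times k'$ matrix with orthonormal rows, where $k<k'$.

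- For a unit vector $v$ and $0<x\le1$, $\ \mathbb P\big(\big|\tfrac{k'}k|\Pi v|^2-1\big|>x\big)\le2e^{-cx^2k}$.
- A $1$-Lipschitz function of $\sqrt{k'}\,\Pi$, or of a standard Gaussian matrix, deviates from its mean by more than $x$ with probability at most $2e^{-cx^2}$.
- The unit sphere of $\mathbb R^k$ has a $\frac14$-net of size at most $9^k$. Such nets determine the norms of quadratic and bilinear forms within a factor $2$.

In the two orthogonal schemes, $V_j(0)$ is orthogonal whenever it joins hidden layers of equal width. Moving a layer index across such a matrix changes neither the Gram matrices in (I1) nor the products in (I3). In every scheme, it therefore suffices to consider at most $N_*$ values of each index.

**(I1).** For a fixed unit vector $v$ and $0<x\le1$,

$$\mathbb P\big(\big||A_j(0)v|^2-1\big|>x\big)\le2e^{-cx^2n/\nu}.\tag{12}$$

In the Gaussian case, $|A_j(0)v|^2$ is a product of at most $N$ independent variables $\chi^2_{n_i}/n_i$. Each has $k$-th moment at most $e^{4k^2/n}$ for integers $|k|\le n/4$. Markov's inequality with $|k|\asymp xn/N$ gives (12). The bound is trivial when $xn/N$ is bounded.

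In the orthogonal cases, $A_j(0)$ is either an isometry or an isometry followed by $\sqrt{n_p/n_j}\,\Pi$, so the first fact applies.

The same arguments apply to $\sqrt{w_j}B_j(0)$, which is a forward product of the transposed network. Nets and a union bound give (I1), with failure probability at most $\delta/4$.

**(I2).** For the orthogonal schemes, take $M=\sqrt{C_0}$. For the Gaussian scheme we follow Du & Hu (2019). Split the columns of $T_{ji}$, $i<j$, into $O(N)$ groups of size at most $c'n/N$, with $c'$ small. The proof of (12) and a net show that each group has norm at most $2$, except with probability $e^{-cn/N}$. A union bound over $O(N^3)$ groups gives $M=C\sqrt N$, with failure probability at most $\delta/4$.

**(I3).** Condition on the first $N-1$ layers, assuming (I2) and $\|A_j(0)\|\le2$ for all hidden $j$. A product in (I3) has the form $V_N(0)Y$, where $Y$ is fixed, has $r$ columns, and satisfies $\|Y\|\le2M^{k+1}$. Concentration and nets give

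$$\|V_N(0)Y\|\le CM^{k+1}\sqrt{(r+d+u)/n}$$

except with probability $e^{-u}$.

Take $u=(k+1)\ln(2N_*)+\ln(4/\delta)$. There are at most $N_*^{k+1}$ products of length $k$, so the failure probabilities over all $k$ sum to at most $\delta/4$. Since $r+d+u\le C(k+1)D$ and $\sqrt{k+1}\le2^k$, condition (I3) follows.

**(I4).** Under the same conditioning, $\mathbb E|Z_0|^2\le4dr/n$. Concentration gives $|Z_0|^2\le C(dr+\ln(1/\delta))/n$, except with probability $\delta/4$. Since $|Z_*|^2=d\|W_*\|_X^2/n$, we obtain $R^2\le CD/n$. ∎

*Proof of Theorems 3.1 and 3.2.* Insert the value of $\theta$ from Lemma C.1 into the two assertions of Lemma B.2, and undo the scaling. ∎

## D Sharpness of the width

Fix $h\in(0,2)$. Notation in this appendix is local, and $R>0$ is a small parameter. Constants $c,C$ and $O(\cdot)$ may depend on $h$. They do not depend on $R$, on the dimensions, or on the integer $m$ introduced below. The notation $o(\cdot)$ refers to $R\to0$ with $h,m$ fixed.

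For $N=2$, set

$$\Sigma=\begin{pmatrix}V_2V_2^T&Z\\Z^T&V_1^TV_1\end{pmatrix},\qquad \hat G=\frac12\begin{pmatrix}0&G\\G^T&0\end{pmatrix}.$$

The rescaled GD iteration (6) gives

$$\Sigma_{t+1}=(I-\hat G_t)\Sigma_t(I-\hat G_t).\tag{13}$$

This recursion, and the invariance used in Section D.2, are known; see Zhang & Peyré (2026). We first construct a loss for the deterministic start $\Sigma_0=I$.

Define

$$P_Z[Y]=\tfrac12\big((I+ZZ^T)^{1/2}Y+Y(I+Z^TZ)^{1/2}\big).$$

This operator is self-adjoint and satisfies $P_Z\succeq I$. On bounded sets it is bounded and Lipschitz in $Z$, uniformly in the dimension.

### D.1 An outward spiral

Let $\mathcal H=\mathbb R\mathbf e\oplus L^2(\mathbb R)$, with $|\mathbf e|=1$. We use block-diagonal operators $Z^1\oplus(\mu,x)$, where $Z^1$ has finite rank on $\mathcal H$ and $(\mu,x)$ is a $1\times2$ block. Only finitely many dimensions will be kept in the end.

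Let $u(s)=e^{-|\cdot-s|}\in L^2(\mathbb R)$. Then $|u|=|\dot u|=1$, the derivative $\dot u$ is $\frac12$-Hölder, and

$$\langle u(s),u(s+a)\rangle=\varphi(a):=(1+|a|)e^{-|a|},\qquad \langle\dot u(s),u(s+a)\rangle=ae^{-|a|}.$$

Put

$$\gamma(s)=u(s)\mathbf e^T+\mathbf e\,u(s)^T+u(s-1)u(s)^T.$$

Then $|\gamma|^2=3$, $|\dot\gamma|^2=4$, and

$$\langle\dot\gamma(s),\gamma(s+a)\rangle=2ae^{-a}(1+\varphi(a))\qquad(a\ge0).\tag{14}$$

Choose a small absolute constant $\rho_1\in(0,1)$, then a large $A\ge50/(h\rho_1)$, and set $c_1=1/(100A^2)$. Let

$$\rho(s)=\frac R{1-c_1R^2s},\qquad \mu(s)=A\big(\rho(s)-Re^{-s}\big),\qquad 0\le s\le s_1,$$

where $\rho(s_1)=\rho_1$. Thus $\dot\rho=c_1R\rho^2$, $\dot\mu>0$, and $s_1\le CR^{-2}$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Define

$$Z(s)=\chi(s)\big(R\mathbf e\mathbf e^T+\rho(s)\gamma(s)\big)\oplus(\mu(s),0),\qquad Z_*=R\mathbf e\mathbf e^T\oplus(3AR,0).$$

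Directly from these definitions, $Z(0)=0$, $|Z(s)|\le C$, and

$$|\dot Z(s)|\asymp\rho(s),\qquad |\dot Z(s')-\dot Z(s)|\le C\rho(s)|s'-s|^{1/2}\quad(|s'-s|\le1).\tag{15}$$

**Lemma D.1.** *Let $v(s)=P_{Z(s)}^{-1}[\dot Z(s)]$. For small $R$,*

$$\langle v(s),Y-Z(s)\rangle\ge R^2\rho(s)^2/25$$

*whenever $Y=Z_*$, or $Y=Z(s+a)$ with $a\ge R^2$.*

*Proof.* Constants in this proof are absolute. We have $v=v^1\oplus(\dot\mu/\sqrt{1+\mu^2},0)$.

The row and column spaces of $v^1(s)$ and $\dot\gamma(s)$ lie in the span of $\mathbf e,u(s),\dot u(s),u(s-1),\dot u(s-1)$. The Gram matrix of these vectors does not depend on $s$. Hence the projection of $u(s+a)$ onto their span has norm at most $C\varphi(a)$. Each term of $\gamma(s+a)$ contains the factor $u(s+a)$, so every operator $U$ supported on this span satisfies

$$|\langle U,\gamma(s+a)\rangle|\le C|U|\varphi(a).\tag{16}$$

**Case 1: $s\ge1$.** Write $H=R\mathbf e\mathbf e^T+\rho\gamma$ for the first block of $Z(s)$.

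*The point $Y=Z_*$.* With $\rho$ frozen, translating $s$ preserves the singular values of $H$. Thus $\dot\gamma$ is orthogonal to $H(H^TH)^k$ for all $k\ge0$, and hence to $P_H^{-1}[H]=H(I+H^TH)^{-1/2}$. Also,

$$P_H^{-1}[U]=U-\tfrac14(HH^TU+UH^TH)+O(\rho^4|U|).$$

We have $\dot\gamma\mathbf e=\dot\gamma^T\mathbf e=\dot u(s)$. Modulo the span of $\mathbf e$ and $u(s)$, which is orthogonal to $\dot u(s)$,

$$HH^T\mathbf e\equiv\rho^2u(s-1),\qquad H^TH\mathbf e\equiv0.$$

Consequently,

$$\langle P_H^{-1}[\dot\gamma],R\mathbf e\mathbf e^T-H\rangle=R\langle\dot\gamma,P_H^{-1}[\mathbf e\mathbf e^T]\rangle=\frac{R\rho^2}{4e}+O(R\rho^4).$$

Since $v^1=P_H^{-1}[\rho\dot\gamma+\dot\rho\gamma]$, for small $\rho_1$ we obtain

$$\langle v^1,R\mathbf e\mathbf e^T-H\rangle\ge R\rho^3\Big(\frac1{4e}-C\rho^2-3c_1\Big)\ge\frac{R\rho^3}{15}.\tag{17}$$

The second block contributes a nonnegative amount if $\rho\le3R$. Otherwise $s\ge2/(3c_1R^2)$, so $Re^{-s}\le\dot\rho$ for small $R$. Its contribution is then at least $-2A^2\rho\dot\rho=-R\rho^3/50$. Since $\rho\ge R$, the assertion follows.

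*The point $Y=Z(s+a)$.* The second block contributes a nonnegative amount, because $\mu$ increases. Moreover, $v^1=\rho\dot\gamma+O(\rho^3)$.

By continuity of $\dot\gamma$, there is an absolute $a_1>0$ such that $\langle v^1(s),\dot Z^1(s')\rangle\ge\rho(s)^2$ for $s\le s'\le s+a_1$. Integration settles the range $R^2\le a\le a_1$.

For $a\ge a_1$, (14) and (16) give

$$\langle v^1(s),\gamma(s+a)\rangle\ge\rho e^{-a}\big(2a-C\rho^2(1+a)\big)\ge0$$

if $\rho_1$ is small. Adding $\rho(s+a)$ times this inequality to (17) settles the remaining range.

**Case 2: $s\le1$.** Now $|v^1|\le CR$. For $Y=Z(s+a)$, the first block contributes at least $-CR^2\min\{a,1\}$. For $a\le1$ this follows from $|\dot Z^1|\le CR$. For $a\ge1$ it follows from (16) and $\rho(s+a)\le\rho(s)e^{a/2}$.

The second block contributes at least $cA^2R^2\min\{a,1\}$. For $Y=Z_*$, the same bounds hold with $\min\{a,1\}$ replaced by $1$. Taking $A$ large completes the proof. ∎

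### D.2 Discretization

Let $m$ be a large integer, depending only on $h$. Set

$$\Delta=R^2/m,\qquad K=\lfloor s_1/\Delta\rfloor=O(mR^{-4}),\qquad Z_k=Z(k\Delta),\qquad l_k=\Delta\rho(k\Delta).$$

Then $R^3/m\le l_k\le R^2$. Restrict the first block to the span of $\mathbf e$ and all $u(k\Delta),u(k\Delta-1)$. This fixes finite dimensions $n_0,n_2$.

We construct $Y_0,\dots,Y_{K-1}$ so that the matrices

$$\Sigma^{(0)}=I,\qquad \Sigma^{(k+1)}=e^{\hat Y_k}\Sigma^{(k)}e^{\hat Y_k}$$

have upper right blocks $Z_0,\dots,Z_K$.

Let $J=\operatorname{diag}(I,-I)$. Since $e^{\hat Y}Je^{\hat Y}=J$, every $\Sigma^{(k)}$ is positive definite and satisfies $\Sigma^{(k)}J\Sigma^{(k)}=J$. Its diagonal blocks are therefore $(I+Z_kZ_k^T)^{1/2}$ and $(I+Z_k^TZ_k)^{1/2}$.

The upper right block of $e^{\hat Y}\Sigma^{(k)}e^{\hat Y}$ is thus $Z_k+P_{Z_k}[Y]+O(|Y|^2)$, with bounded second derivative for $|Y|\le1$. This map preserves the space of block-diagonal matrices with $x=0$. The contraction mapping theorem in that space gives the required $Y_k$, with

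$$Y_k=P_{Z_k}^{-1}[Z_{k+1}-Z_k]+O(l_k^2)=\int_{k\Delta}^{(k+1)\Delta}v(s)\,ds+O(l_k^2).\tag{18}$$

By (15), $|Y_k|\asymp l_k$ and $Y_{k+1}=Y_k+o(l_k)$.

Next we divide each move into many small steps. Put

$$b=h/4,\qquad \iota=b/4,\qquad \vartheta=1-\iota,$$

$$T_k=\lceil e^{R^{-4}}\vartheta^{-k}\rceil,\qquad \lambda_k=l_k/T_k,\qquad \omega_k=\lambda_kl_k .$$

Stage $k<K$ consists of $T_k$ consecutive times. Stage $K$ is the single time $\tau=\sum_{k<K}T_k$. Let $k(t)$ be the stage of time $t$.

Define

$$g_k=-Y_k/T_k\quad(k<K),\qquad g_K=\vartheta g_{K-1}+\lambda E_x,\qquad \lambda=R\lambda_K,$$

where $E_x$ is the unit matrix of the entry $x$. The term $\lambda E_x$ will start the instability. Uniformly in $k$,

$$|g_k|\asymp\lambda_k,\qquad g_{k+1}=\vartheta g_k+o(\lambda_k),\qquad \omega_{k+1}/\omega_k=\vartheta+o(1),\qquad \lambda_k^2=o(\omega_k).\tag{19}$$

Both $\tau$ and $1/\lambda$ are at most $\exp(O(mR^{-4}))$. Given a large $\kappa$, define $R$ by

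$$\ln\kappa=C_mR^{-4}.\tag{20}$$

Choose $C_m$ so large that $\alpha=h/\kappa$ satisfies $\alpha\le\lambda$ and $\alpha\tau\le e^{-R^{-4}}$.

Run (13) from $\Sigma_0=I$ with $G_t=g_{k(t)}+\alpha(z_t-Z_*)$, where $z_t$ is the upper right block of $\Sigma_t$. Compare it with the recursion that uses $e^{-\hat g_{k(t)}}$ in place of $I-\hat G_t$. The latter passes through every $\Sigma^{(k)}$ and has bounded operator norm.

While the Frobenius distance $\epsilon_t$ between the two recursions is at most $1$,

$$\epsilon_{t+1}\le(1+C\lambda_{k(t)})\epsilon_t+C(\lambda_{k(t)}^2+\alpha).$$

Since $\sum_kl_k\le CR^{-2}$, we get $\epsilon_t\le\exp(CR^{-2}-R^{-4})$ for $t\le\tau$. Two consequences follow, with $k=k(t)$.

- **(a)** The point $z_t$ is within $O(l_k^2)=O(R^4)$ of the segment $[Z_k,Z_{k+1}]$, or of $Z_K$ when $t=\tau$.
- **(b)** For $t<\tau$, we have $z_{t+1}-z_t=-P_{Z_k}[g_k]+o(\lambda_k)$.

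### D.3 A convex loss with these iterates

Write $g^t=g_{k(t)}$ and $\bar g^t=(g^t+g^{t+1})/2$. Define values $F_t$ by

$$F_\tau=\omega_K,\qquad F_{t+1}-F_t=\langle\bar g^t,z_{t+1}-z_t\rangle.$$

Add an index $*$, with $z_*=Z_*$, $g^*=0$ and $F_*=0$.

By (b) and (19), $F_t-F_{t+1}\asymp\lambda_{k(t)}^2$. A whole stage $k$ therefore lowers the value by an amount comparable to $\omega_k$, and $F_t\asymp\omega_{k(t)}$.

We now verify the smooth convex interpolation conditions of Taylor et al. (2017).

**Lemma D.2.** *For large $m$ and then small $R$, all $i,j\in\{0,\dots,\tau,*\}$ satisfy*

$$F_j-F_i-\langle g^i,z_j-z_i\rangle\ge\frac{|g^i-g^j|^2}{2b}.\tag{21}$$

*Proof.* Write $k=k(i)$ and $k'=k(j)$. If $i=*\ne j$, the left side is $F_j\asymp\omega_{k'}$ and the right side is $o(\omega_{k'})$. Assume from now on that $i\ne*$.

**Case 1: $|k-k'|\le m$.** The left side is the sum, over the steps between $i$ and $j$, of

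$$\pm\langle\bar g^t-g_k,z_{t+1}-z_t\rangle,$$

with sign $+$ if $j>i$. A term vanishes if both $t$ and $t+1$ belong to stage $k$.

For every other term, (19) gives $\pm(\bar g^t-g_k)=-a_tg_k+o(\lambda_k)$ with $a_t\ge\iota/2$. By (b) and $P_Z\succeq I$, that term is at least

$$(\iota/2-o(1))\,\vartheta^{k(t)-k}|g_k|^2>0.$$

If $k=k'$, both sides of (21) vanish.

If $|k-k'|=1$, the step between the two stages contributes at least $(\iota/2-o(1))|g_k|^2$. The right side is at most $(\iota/(8\vartheta^2)+o(1))|g_k|^2$, which is smaller because $\vartheta\ge7/8$.

If $|k-k'|\ge2$, a whole stage adjacent to $k$ contributes at least $c\omega_k$. The right side is $o(\omega_k)$.

**Case 2: $k'>k+m$, or $j=*$.** First let $k<K$. For every $s\in[k\Delta,(k+1)\Delta]$, Lemma D.1 applies to $Z_*$ and to the endpoints of the segment of stage $k'$. By linearity, it applies to that whole segment. Using (18) and (a),

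$$\langle Y_k,z_j-z_i\rangle\ge c\Delta R^2\rho(k\Delta)^2-Cl_k^2-Cl_kR^4\ge(cm-C)l_k^2 .$$

Since $F_j-F_i\ge-C\omega_k$, the left side of (21) is at least $(cm-C)\omega_k$. For large $m$, this exceeds the right side, which is $o(\omega_k)$.

If $k=K$, then $j=*$. The same estimate holds with $Y_{K-1}$, because $E_x$ is orthogonal to $Z_*-z_\tau$.

**Case 3: $k'<k-m$.** A whole stage $k'+1$ lies between $j$ and $i$, so $F_j-F_i\ge c\omega_{k'}$. Since $l_k$ increases with $k$,

$$|\langle g_k,z_j-z_i\rangle|\le C(k-k'+1)\omega_k\le C(k-k'+1)(1-\iota/2)^{k-k'}\omega_{k'}.$$

For large $m$ this is at most $c\omega_{k'}/2$. The right side of (21) is $o(\omega_{k'})$. ∎

Define

$$\Psi(Y)=\max_i\Big\{F_i+\langle g^i,Y-z_i\rangle+\frac{|g^i|^2}{2b}\Big\},\qquad F(Z)=\min_Y\Big\{\Psi(Y)+\frac b2|Y-Z|^2\Big\}.$$

The Moreau envelope $F$ is convex and $b$-smooth. Its gradient lies in $\operatorname{conv}\{0,g_0,\dots,g_K\}$. In particular, $F$ depends only on the diagonal blocks, $|\nabla F|\le C\lambda_0$, and $|\partial_xF|\le\lambda$.

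Inequality (21) says that the $j$-th affine function attains the maximum at $z_j-g^j/b$. Hence $F(z_j)=F_j$ and $\nabla F(z_j)=g^j$. In particular, $F\ge F(Z_*)=0$.

Choose one matrix entry $y$ outside the diagonal blocks, and set

$$f(Z)=F(Z)+\frac\alpha2|Z-Z_*|^2+\frac12\Big(\frac h2-\alpha\Big)x^2+\frac12(h-\alpha)y^2.$$

This function is $\alpha$-strongly convex and $h$-smooth. The entry $y$ attains the constant $h$, and any other off-block entry attains $\alpha$. Its condition number is therefore exactly $\kappa$. Its minimum is $f(Z_*)=0$, and $0<f(0)\le e^{-R^{-4}}$.

By construction, (13) with $G_t=\nabla f(z_t)$ and $\Sigma_0=I$ produces $z_0,\dots,z_\tau$. Its later iterates are also block-diagonal.

### D.4 Proof of Theorem 3.3

**Instability after time $\tau$.** Let $S$ and $S'$ be the diagonal entries of $\Sigma$ belonging to the row and the column of $x$. Let $\zeta$ be the entry that couples the columns of $\mu$ and $x$. If $G^\mu,G^x$ are the corresponding gradient entries, one step of (13) gives

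$$\begin{aligned}x^+&=x-\tfrac12(S+S')G^x-\tfrac12G^\mu\zeta+\tfrac14G^x(G^\mu\mu+G^xx),\\ \zeta^+&=\zeta-\tfrac12(G^\mu x+G^x\mu)+\tfrac14G^\mu G^xS.\end{aligned}\tag{22}$$

At time $\tau$, we have $x=\zeta=0$, $G^x=\lambda$, and

$$p:=\tfrac12(S_\tau+S'_\tau)\ge A\rho_1/2-o(1)\ge20/h.$$

Thus $|x_{\tau+1}|=(p+o(1))\lambda\ge10\lambda/h$.

We claim that $|x_t|$ then at least doubles at each step until it exceeds $R$. Suppose this has held up to time $t$, that $|x_t|\le R$, and that $|\Sigma_s-\Sigma_\tau|\le1$ for $\tau\le s\le t$. Then $t-\tau=O(mR^{-4})$, and

$$\sum_{s=\tau}^t|G_s|\le O(mR^{-4})(\lambda_0+\alpha)+O(R)=o(1).$$

Hence $\Sigma_s=\Sigma_\tau+o(1)$ up to time $t+1$.

The second equation of (22), summed over the geometrically growing sequence, gives $|\zeta_t|\le C|x_t|$. Also $G_t^\mu=o(1)$ and $|G^x_t|\ge\frac h2|x_t|-\lambda\ge0.4h|x_t|$. The first equation gives

$$|x_{t+1}|\ge(0.4hp-1-o(1))|x_t|\ge2|x_t|,$$

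which proves the claim.

At some finite time $t'$ we therefore have $f(z_{t'})\ge hR^2/4$. By (20),

$$f(z_{t'})>\kappa^{1/(2C_m)}f(0).\tag{23}$$

Moreover, $|z_\tau-Z_*|\ge2$, whereas convex GD from $0$ stays within $|Z_*|=O(R)$ of $Z_*$. At time $\tau$, the distance between the two trajectories thus exceeds $c(\ln\kappa)^{1/4}|Z_*|$, where $c$ now depends on $h$ and the fixed choice of $m$.

**Random initialization.** Keep $\kappa$ and $f$ fixed. Set $L_n(W)=\sigma^2f(W/\sigma)$, where $\sigma^2=n/d$. Then $\beta=h$ and $\eta_*=1$. The loss $L_n$ is a least-squares term $\frac\alpha4|W-W_*|^2$ plus a smooth strongly convex regularizer, so it belongs to the class of Section 2.1.

For every $n$, the rescaled network follows the same continuous recursion (13). Under each initialization, $\Sigma_0\to I$ in probability as $n\to\infty$. Inequality (23) and the separation of the trajectories are strict and involve finitely many steps. Both therefore hold for the random network with probability tending to one. This proves assertion 2.

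Finally, $d|W_*|^2=n|Z_*|^2=n(1+9A^2)R^2$, and the other terms of $D$ do not depend on $n$. By (20), $\Lambda\le\sqrt{2C_m}\,R^{-2}$. For all large $n$, the quantity $\nu D\Lambda/n$ is therefore bounded by a constant depending only on $h$. This proves assertion 1. ∎
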